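\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{An Isoperimetric Profile Determines the Quantum Capacity of Markovian Qudit Noise and Photon Loss under Unitary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the rate at which quantum information survives a Markovian noise for a time $T$, when arbitrary noiseless unitaries can be applied along the way but no fresh ancillas or measurements are available.
We treat every finite-dimensional semigroup acting independently on each site, and the bosonic quantum-limited attenuator with a mean energy constraint.
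The lifetime of a given rate is the integral of the reciprocal of an isoperimetric profile: the least entropy growth at fixed entropy and coherent information, regularized over the number of sites.
We bound this profile with two isoperimetric inequalities valid for any number of sites.
One is sharp, and gives the capacity of qubit dephasing explicitly for every $T$.
The other fixes the capacity of the attenuator within $\ln 3$ nats per mode for every energy and time, and gives its exact asymptotics at low and at high energy.
The same bounds hold, in terms of the output energy, if the unitaries must conserve the photon number.
Such a passive nonlinear line, with $E$ input photons per mode and transmissivity $\eta\to0$, has capacity asymptotic to $\frac12\eta E\ln(1/\eta)$.
This exceeds the repeaterless bound of the linear line by an unbounded factor.
\end{abstract}

\section{Introduction}
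Attenuation accumulates gradually along an optical fiber, and decoherence accumulates gradually in a memory.
Quantum Shannon theory usually merges the whole process into a single channel.
For a fiber of transmissivity $\eta$ this leads to severe limits: the quantum capacity vanishes for $\eta\le1/2$ \cite{wolf}, and even with two-way classical communication the rate is at most $-\ln(1-\eta)$ \cite{plob}.
These limits assume that nothing else happens to the signal on its way.
A nonlinear medium or a driven memory also subjects it to a unitary evolution, and one can ask how much the best such evolution helps.
Errors can be corrected unitarily, but the entropy that they produce has to go somewhere \cite{ncsb}.
Without fresh ancillas it stays in the noisy system, where it competes for space with the message.

De Palma, Trevisan and Giovannetti \cite{dtg} found the minimum output entropy of the one-mode attenuator at fixed input entropy.
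Multimode versions have since appeared in \cite{epni} and, for other Gaussian channels, in \cite{bm}.
The method of \cite{dtg} gives more than its conclusion.
It bounds the time derivative of the entropy by a function of the entropy, and integrates this \emph{isoperimetric inequality}.
Unitaries do not change the entropy, so the argument is unaffected by any unitary control.
We show that, once the coherent information is added as a second constraint, this kind of argument is optimal: the integrated bound is attained by a code.

The capacity in question is the unitary subdivision capacity of M\"uller-Hermes, Reeb and Wolf \cite{mrw}.
They proved that in finite dimension it is positive at all times, and that it decays at least exponentially for depolarizing noise.
M\"uller-Hermes, Stilck Fran\c{c}a and Wolf \cite{mfw} derived further upper bounds from logarithmic Sobolev inequalities.
To our knowledge, matching bounds were not known for any nontrivial noise.
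Earlier work on computation without fresh ancillas \cite{abin,bgh} found that depolarizing, dephasing and non-unital qubit noise permit logarithmic, polynomial and exponential running times, respectively.
The idea of using non-unital noise as a refrigerator comes from \cite{bgh}.
A related entropy balance for actively repaired classical memories is studied in \cite{tanabe}.

Our main result (Theorem \ref{thmmain}) is a formula for this capacity, for every finite-dimensional semigroup and for the energy-constrained attenuator.
Like the formula for the ordinary quantum capacity, it involves an optimization over arbitrarily many sites.
For qubit dephasing we solve the optimization exactly (Theorem \ref{thmdeph}).
For the attenuator with $E$ photons per mode, we prove (Theorem \ref{thmatt}) that the capacity behaves as
\begin{equation}
\frac{E\ln(1/E)}{2-e^{-T}}\quad(E\to0)\;,\qquad \ln\ln E-\ln T\quad(E\to\infty)\;.
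\end{equation}
A positive rate survives for arbitrarily long times, but no energy budget raises this rate above one qubit per mode.
We obtain the corresponding laws for a medium that supplies no energy (Theorem \ref{thmpassive}).
Finally, for every unital finite-dimensional noise, we identify the decay exponent of the capacity with a logarithmic Sobolev constant (Theorem \ref{thmlong}).

Our codes use decoupling \cite{how,hsw} and keep the error syndromes inside the system, as in \cite{mrw}.
The new step is to use the accumulated syndromes as the randomness of the next encoding.
The system can then imitate, at each step, whichever state makes the entropy grow most slowly.

Section \ref{setup} contains the definitions and the main statements.
We prove the isoperimetric inequalities in Section \ref{seciso} and the capacity formula in Section \ref{secproof}, and combine them in Section \ref{seceval}.
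Sections \ref{secpassive} and \ref{seclong} treat passive media and long times.
Section \ref{secconcl} lists what remains open, and Appendix \ref{aux} collects three technical lemmas.

\section{Setup and main results}\label{setup}
Logarithms are natural, $S$ is the von Neumann entropy and $D$ is the relative entropy.
We refer to \cite{wilde} for their standard properties.
We consider two kinds of sites.
\begin{itemize}
\item[(F)] A site is $\mathbb C^d$ with $d\ge2$, and $\Lambda_t=e^{t\mathcal L}$ is any semigroup of quantum channels on it. We put $s_*=\ln d$.
\item[(B)] A site is a bosonic mode with ladder operator $a$, and $\Lambda_t=\Phi_{e^{-t}}$. The quantum-limited attenuator $\Phi_\lambda$ mixes the mode with the vacuum on a beamsplitter of transmissivity $\lambda$, so the generator has the single jump operator $a$. We fix an energy $E>0$ and put $s_*=g(E)$, where
\begin{equation}\label{defg}
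g(E)=(E+1)\ln(E+1)-E\ln E=1+\int_0^1\ln(E+u)\,du\;.
\end{equation}
\end{itemize}
Let $A$ consist of $n$ sites, and let $M$ be a noiseless reference system of arbitrary finite dimension.
We write $\Lambda_t$ also for $\Lambda_t^{\otimes n}\otimes\mathrm{id}_M$.
In case (B), a state of $AM$ is \emph{admissible} if the mean photon number of $A$ is at most $nE$, and \emph{finite} if it is supported on finitely many Fock states of $A$.
In case (F) every state is admissible and finite.
Admissible states satisfy $S(\rho_A)\le ns_*$.

\begin{defn}[Capacity under unitary control]\label{defcode}
A code for time $T$ consists of an encoding channel from $\mathbb C^K$ to $A$, finitely many unitaries on $A$ applied instantaneously at times in $(0,T)$, and a decoding channel from $A$ to $\mathbb C^K$ applied at time $T$.
Between these operations $A$ evolves with $\Lambda_t$.
The input is half of a maximally entangled state $\Psi$ on $\mathbb C^K\otimes\mathbb C^K$, and the state must be admissible at all times.
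A rate $R$ is achievable if there are codes with $n\to\infty$ and $\liminf\frac1n\ln K\ge R$ whose output has fidelity with $\Psi$ tending to one.
The capacity $Q(T)$ is the supremum of the achievable rates, and $Q(\infty)=\inf_TQ(T)$.
\end{defn}
In case (F) this is the unitary subdivision capacity of \cite{mrw}.
Indeed, our codes will use equally spaced unitaries, and the fidelity and diamond-norm criteria give the same rates \cite{kw}.

For a state $\rho$ of $AM$, the coherent information and the entropy growth are
\begin{equation}
I(\rho)=S(\rho_A)-S(\rho)\;,\qquad \dot S(\rho)=\left.\frac{d}{dt}S(\Lambda_t\rho)\right|_{t=0^+}\;.
\end{equation}
For finite states $\dot S(\rho)$ exists in $(-\infty,\infty]$ by Lemma \ref{lemder}.

\begin{defn}[Isoperimetric profile]
Let $\mathcal K\subset\mathbb R^3$ be the closure of the set of triples $(y,r,v)$ such that, for some $n$ and some finite admissible state $\rho$,
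\begin{equation}
S(\rho)=ny\;,\qquad I(\rho)\ge nr\;,\qquad \dot S(\rho)\le nv\;.
\end{equation}
The profile is $f(y,r)=\inf\{v:(y,r,v)\in\mathcal K\}$.
With $f_+=\max\{f,0\}$ and $1/0=\infty$, the lifetime of a rate $0<r<s_*$ is
\begin{equation}\label{deftau}
\tau(r)=\int_0^{s_*-r}\frac{dy}{f_+(y,r)}\;.
\end{equation}
\end{defn}

\begin{thm}\label{thmmain}
In both cases (F) and (B), for any $0<T<\infty$
\begin{equation}\label{main}
Q(T)=\sup\left\{0<r<s_*\;:\;\tau(r)>T\right\}\;.
\end{equation}
\end{thm}

For $0\le y\le\ln2$, let $w(y)$ be the squared length of the Bloch vector of a qubit with entropy $y$.

\begin{thm}\label{thmdeph}
For the qubit dephasing $\mathcal L(\rho)=Z\rho Z-\rho$ and any $0<T<\infty$, $Q(T)$ is the unique $r\in(0,\ln2)$ such that
\begin{equation}\label{dephformula}
T=\frac14\int_0^{\ln2-r}\frac{-w'(y)}{w(y)-w(y+r)}\,dy\;.
\end{equation}
In particular, $Q(T)\sim(\ln2)/(4T)$ for $T\to\infty$.
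\end{thm}

\begin{thm}\label{thmatt}
For any $E>0$ and $0<T<\infty$, the capacity $Q=Q(T,E)$ of the attenuator satisfies
\begin{gather}
g(E)-\ln\frac e2\le Q+Te^{Q}\le g(E)+2T\;,\label{att1}\\
Q\le\frac{g(E)}{2-e^{-T}}\;.\label{att2}
\end{gather}
The bounds \eqref{att1} determine $Q$ within $\ln3$, and give $Q=\ln\ln E-\ln T+o(1)$ for $E\to\infty$ at fixed $T$.
The ratio of the two sides of \eqref{att2} tends to one for $E\to0$, uniformly in $T$.
Finally, $Q(\infty,E)>0$ for any $E>0$, and
\begin{equation}\label{att3}
\tfrac25\ln2\le\sup_{E>0}Q(\infty,E)\le\ln2\;.
\end{equation}
\end{thm}

\section{Isoperimetric inequalities}\label{seciso}
\subsection{The attenuator}
\begin{thm}\label{isoatt}
For any finite state $\rho$ of $n$ modes and a reference, with no constraint on the energy,
\begin{equation}\label{iso1}
\frac{\dot S(\rho)}n\ge e^{I(\rho)/n}-2\;,\qquad \frac{\dot S(\rho)}n\ge e^{(I(\rho)-S(\rho))/n}-1\;.
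\end{equation}
\end{thm}
The second inequality also follows from the conditional entropy power inequality \cite{dt}.
We obtain both with Stam's method \cite{stam,ks}.
We apply it to each term of an integral representation of the kind introduced in \cite{lr}, and used for quantum convolutions in \cite{bm2}.

\begin{proof}
We may assume $\dot S(\rho)<\infty$.
Let $\rho=\sum_jp_j|j\rangle\langle j|$ in a complete eigenbasis, and define for $0<u<1$
\begin{equation}
J_u(\rho)=\sum_{i=1}^n\sum_{j,k}|\langle j|a_i|k\rangle|^2\,\frac{(p_j-p_k)^2}{up_j+(1-u)p_k}\;,
\end{equation}
where the terms with $p_j=p_k=0$ are omitted.
The commutation relations give $\sum_{i,j,k}|\langle j|a_i|k\rangle|^2(p_j-p_k)=n$, so $J_u(\rho)>0$.
Since
\begin{equation}
\int_0^1\frac{u\,(q-p)^2}{uq+(1-u)p}\,du=p\ln\frac pq+q-p\;,
\end{equation}
Lemma \ref{lemder} gives
\begin{equation}\label{defx}
x(\rho):=1+\frac{\dot S(\rho)}n=\int_0^1\frac{u\,J_u(\rho)}n\,du>0\;.
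\end{equation}

We claim that for $0<\lambda<1$
\begin{equation}\label{stam}
\frac1{J_u(\Phi_\lambda\rho)}\ge\frac\lambda{J_u(\rho)}+\frac{(1-\lambda)\,u}n\;.
\end{equation}
Let $b_1,\ldots,b_n$ be the ladder operators of the environment, and let $\Omega=\rho\otimes|0\rangle\langle0|$.
Let $U$ be the beamsplitter, with
\begin{equation}\label{bs}
Ua_iU^\dag=\sqrt\lambda\,a_i-\sqrt{1-\lambda}\,b_i\;,\qquad Ub_iU^\dag=\sqrt{1-\lambda}\,a_i+\sqrt\lambda\,b_i\;.
\end{equation}
On $n$-tuples of operators consider the positive semidefinite form
\begin{equation}
\langle X,Y\rangle=\sum_i\Tr\left[X_i^\dag\left(u\,\Omega Y_i+(1-u)\,Y_i\Omega\right)\right]\;.
\end{equation}
All the operators below and their adjoints preserve the linear span of the Fock states, so all the traces are finite sums.
Define $Y_i$ on $AM$ by
\begin{equation}
\langle j|Y_i|k\rangle=\langle j|a_i|k\rangle\,\frac{p_j-p_k}{up_j+(1-u)p_k}\;,
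\end{equation}
with the value zero if $p_j=p_k=0$.
Then $u\rho Y_i+(1-u)Y_i\rho=[\rho,a_i]$.
Together with $b_i\Omega=0$, this gives for any $X$
\begin{equation}\label{scores}
\langle X,Y\rangle=\sum_i\Tr\,\Omega\,[a_i,X_i^\dag]\;,\qquad\langle X,b\rangle=u\sum_i\Tr\,\Omega\,[b_i,X_i^\dag]\;.
\end{equation}
In particular $\langle Y,Y\rangle=J_u(\rho)$, $\langle b,b\rangle=un$ and $\langle Y,b\rangle=0$.
Let $Y_i'$ be the operators on $AM$ associated in the same way with $\Phi_\lambda\rho$.
Put $X_i=U^\dag Y_i'U$ and $J'=J_u(\Phi_\lambda\rho)$.
From \eqref{bs} and \eqref{scores},
\begin{equation}
\langle X,X\rangle=J'\;,\qquad\langle X,Y\rangle=\sqrt\lambda\,J'\;,\qquad\langle X,b\rangle=u\sqrt{1-\lambda}\,J'\;.
\end{equation}
Bessel's inequality for the orthogonal vectors $Y$ and $b$ reads $J'\ge\lambda J'^2/J_u(\rho)+(1-\lambda)uJ'^2/n$, which is \eqref{stam}.

Equivalently, $uJ'/n\le\psi(uJ_u(\rho)/n)$ with $\psi(x)=x/(\lambda+(1-\lambda)x)$.
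The function $\psi$ is concave, so \eqref{defx} and Jensen's inequality give $x(\Phi_\lambda\rho)\le\psi(x(\rho))$.
With $\lambda=e^{-t}$ this says
\begin{equation}
\frac{\dot S(\Lambda_t\rho)}n\le\frac d{dt}\ln\left(e^{-t}+\left(1-e^{-t}\right)x(\rho)\right)\;,
\end{equation}
and integration gives
\begin{equation}\label{tangent}
S(\Phi_\lambda\rho)\le S(\rho)+n\ln\left(1+(1-\lambda)\frac{\dot S(\rho)}n\right)\;.
\end{equation}

For $\lambda\to0$ the left-hand side tends to $S(\rho_M)$, which is at least $I(\rho)$ by the Araki--Lieb inequality.
This proves the second claim.

For $\lambda=1/2$ the two outputs of the beamsplitter have the same joint state with $M$, up to a phase rotation.
Weak monotonicity of the entropy then gives $S(\Phi_{1/2}\rho)\ge S(\Phi_{1/2}\rho_A)$.
Moreover, \eqref{defx} with trivial reference gives $\dot S\ge-n$, hence $S(\Phi_{1/2}\rho_A)\ge S(\rho_A)-n\ln2$.
Inserting these bounds in \eqref{tangent} proves the first claim.
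\end{proof}

\subsection{Dephasing}
For $y>0$, $r\ge0$ and $y+r\le\ln2$ put
\begin{equation}\label{deffZ}
f_Z(y,r)=4\,\frac{w(y+r)-w(y)}{w'(y)}\;.
\end{equation}
Put also $f_Z(0,0)=0$, and $f_Z(0,r)=\infty$ for $r>0$.
Consider a qubit $\sigma$ with Bloch vector $(\xi,0,z)$, where $\xi^2+z^2=w(y)$ and $z^2=w(y+r)$.
Dephasing multiplies $\xi$ by $e^{-2t}$, so $\dot S(\sigma)=f_Z(y,r)$.
The state $\sum_{j,k}\sigma_{jk}|jj\rangle\langle kk|$ of $AM$ then has
\begin{equation}\label{maxcorr}
S=y\;,\qquad I=r\;,\qquad\dot S=f_Z(y,r)\;.
\end{equation}
The next theorem says that its tensor powers are optimal.

\begin{thm}\label{isodeph}
For any state $\rho$ of $n$ dephasing qubits and a reference, and any $0\le r\le I(\rho)/n$,
\begin{equation}
\dot S(\rho)\ge n\,f_Z\left(S(\rho)/n,\;r\right)\;.
\end{equation}
\end{thm}
We first treat one qubit with an arbitrary reference, keeping track of the bias of $Z$.
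A biased one-qubit inequality also underlies the quantum Mrs.\ Gerber's lemma of \cite{bm}, which is the closest earlier result.
We give a direct proof of the form that we need.
We write $X_d=(X+ZXZ)/2$ and $X_o=X-X_d$.

\begin{lem}\label{lemnorm}
For any Hermitian $X$ and any $0\le\epsilon\le1$,
\begin{equation}
\|X_d+\epsilon X_o\|_1^2\ge\epsilon^2\|X\|_1^2+(1-\epsilon^2)(\Tr ZX)^2\;.
\end{equation}
\end{lem}
\begin{proof}
Choose a Hermitian unitary $U$ with $\Tr UX=\|X\|_1$.
The identity $U^2=\mathbb I$ gives $U_d^2+U_o^2=\mathbb I$ and $U_dU_o+U_oU_d=0$.
For real $\alpha,\beta$ with $\alpha^2+\beta^2=1$, let
\begin{equation}
Y=\alpha\left(\epsilon U_d+U_o\right)+\beta\sqrt{1-\epsilon^2}\,Z\;.
\end{equation}
The operator $Z$ commutes with $U_d$ and anticommutes with $U_o$.
Using the Cauchy--Schwarz inequality for the commuting terms, we get
\begin{equation}
Y^2=\left(\alpha\epsilon U_d+\beta\sqrt{1-\epsilon^2}\,Z\right)^2+\alpha^2U_o^2\le\alpha^2U_d^2+\beta^2\,\mathbb I+\alpha^2U_o^2=\mathbb I\;.
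\end{equation}
Hence $\|X_d+\epsilon X_o\|_1\ge\Tr Y(X_d+\epsilon X_o)=\alpha\epsilon\|X\|_1+\beta\sqrt{1-\epsilon^2}\Tr ZX$.
It remains to optimize over $\alpha$ and $\beta$.
\end{proof}

\begin{lem}\label{lemone}
Let $\rho$ be a state of one qubit and a reference.
Let $h$ be the entropy of the outcome of a measurement of $Z$, and let $C=S(\rho_d)-S(\rho)$.
Then $0\le C\le h$, and $D(\rho\|Z\rho Z)\ge f_Z(h-C,C)$.
\end{lem}
\begin{proof}
We have $C=D(\rho\|\rho_d)\ge0$.
We have $C\le h$ because the average entropy of the states left by a projective measurement is at most $S(\rho)$.
Let $z=\Tr Z\rho$, and let $\sigma$ be the qubit with Bloch vector $(\xi,0,z)$ and entropy $h-C$.
Then $D(\sigma\|\sigma_d)=C$, and $D(\sigma\|Z\sigma Z)=\dot S(\sigma)=f_Z(h-C,C)$ by Lemma \ref{lemder}.

Frenkel's formula \cite{frenkel} states that any two density matrices satisfy
\begin{equation}
D(\rho\|\rho')=\int_{-\infty}^\infty\frac{\Tr\left((1-t)\rho+t\rho'\right)_-}{|t|\,(t-1)^2}\,dt\;,
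\end{equation}
where $X_-\ge0$ is the negative part of $X$.
The function $\nu_\rho(s)=\Tr(\rho_d+s\rho_o)_-$ is even and vanishes on $[-1,1]$.
The substitutions $s=1-t$ and $s=1-2t$ give, respectively,
\begin{equation}\label{kernels}
C=\int_1^\infty\frac{2\,\nu_\rho(s)}{s\,(s^2-1)}\,ds\;,\qquad D(\rho\|Z\rho Z)=\int_1^\infty\frac{8s\,\nu_\rho(s)}{(s^2-1)^2}\,ds\;.
\end{equation}
By Lemma \ref{lemnorm}, $q(s)=\left(\|\rho_d+s\rho_o\|_1^2-z^2\right)/s^2$ is nonincreasing for $s>0$.
Moreover,
\begin{equation}
1+2\nu_\rho(s)=\max\left\{1,\sqrt{z^2+s^2q(s)}\right\},\qquad1+2\nu_\sigma(s)=\max\left\{1,\sqrt{z^2+s^2\xi^2}\right\}.
\end{equation}
Hence there is $s_0\in[1,\infty]$ such that $\nu_\rho\ge\nu_\sigma$ on $(1,s_0)$ and $\nu_\rho\le\nu_\sigma$ on $(s_0,\infty)$.

The first integral in \eqref{kernels} has the same value for $\rho$ and $\sigma$.
If $s_0$ is $1$ or $\infty$, this forces $\nu_\rho=\nu_\sigma$.
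Otherwise, we use that the ratio $m(s)=4s^2/(s^2-1)$ of the second kernel to the first is decreasing, so that $(\nu_\rho-\nu_\sigma)(m-m(s_0))\ge0$.
Integrating against the first kernel gives $D(\rho\|Z\rho Z)\ge D(\sigma\|Z\sigma Z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{isodeph}]
By Lemma \ref{lemder}, $\dot S(\rho)=\sum_iD(\rho\|Z_i\rho Z_i)$.
Measure $Z_1,\ldots,Z_{i-1}$, and let $h_i$ and $C_i$ be the quantities of Lemma \ref{lemone} for the $i$-th qubit of the resulting state.
They are functions of the outcomes.
Data processing and Lemma \ref{lemone} give
\begin{equation}
D(\rho\|Z_i\rho Z_i)\ge\mathbb E\,f_Z(h_i-C_i,C_i)\;.
\end{equation}
Let $H$ be the joint entropy of the outcomes of all the $Z_i$, and let $\Delta$ be the complete dephasing of $A$.
The chain rule gives $\sum_i\mathbb Eh_i=H$ and $\sum_i\mathbb EC_i=S(\Delta\rho)-S(\rho)=:C$.
Since $f_Z$ is convex by Lemma \ref{lemconvex},
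\begin{equation}
\dot S(\rho)\ge n\,f_Z\left(\frac{H-C}n,\;\frac Cn\right)\;.
\end{equation}
From $S(\rho_A)\le H\le S(\Delta\rho)$ we get $C\ge I(\rho)\ge nr$ and $H-C\le S(\rho)$.
By the monotonicity in Lemma \ref{lemconvex}, we may first lower the second argument to $r$ and then raise the first to $S(\rho)/n$.
\end{proof}

\section{Proof of Theorem \ref{thmmain}}\label{secproof}
In case (B) we will repeatedly use that, for finitely many modes and a fixed finite-dimensional reference, the entropy is trace-norm continuous on sets of states with bounded mean photon number \cite{winter}.

\subsection{Properties of the profile}
The quantities $S$, $I$, $\dot S$ and the energy are additive under tensor products, so $\mathcal K$ is convex.
Hence $f_+$ is convex.
It is also nondecreasing in $r$.

\begin{lem}\label{lemgauss}
In case (B), let $N_1\ge0$, $N_2>0$ and $\mu\ge0$ satisfy $E':=N_1+\mu(N_1+N_2+1)<E$.
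Then $\mathcal K$ contains the point
\begin{equation}\label{gausspoint}
y=g(N_1)+g(N_2)\;,\quad r=g(E')-y\;,\quad v=\mu(N_2+1)\,g'(N_2)-(1+\mu)N_1\,g'(N_1)\;,
\end{equation}
where $N_1g'(N_1)=0$ for $N_1=0$.
\end{lem}
\begin{proof}
Let $\gamma$ be the product of thermal states of two modes $c_1,c_2$ with mean photon numbers $N_1,N_2$.
Take $a=\sqrt{1+\mu}\,c_1+\sqrt\mu\,c_2^\dag$ as the noisy mode and $m=\sqrt{1+\mu}\,c_2+\sqrt\mu\,c_1^\dag$ as the reference.
The marginal of $a$ is thermal with mean photon number $E'$, so $S(\gamma)=y$ and $I(\gamma)=r$.
The attenuator preserves this family of Gaussian states, whose parameters obey
\begin{equation}
N_1-N_2=\langle a^\dag a\rangle-\langle m^\dag m\rangle\;,\qquad(N_1+N_2+1)^2=\left(\langle a^\dag a\rangle+\langle m^\dag m\rangle+1\right)^2-4\langle am\rangle^2\;.
\end{equation}
It multiplies $\langle a^\dag a\rangle$ and $\langle am\rangle^2=\mu(1+\mu)(N_1+N_2+1)^2$ by $e^{-t}$.
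Differentiation gives $\dot N_1=-(1+\mu)N_1$ and $\dot N_2=\mu(N_2+1)$.
In particular $N_1$ stays zero if it starts at zero, and $\dot S(\gamma)=v$.

Let $\gamma_\ell$ be the normalized projection of $\gamma$ on the two-mode states with at most $\ell$ photons.
It is finite, and admissible for large $\ell$.
By Lemma \ref{lemder}, for any $\epsilon>0$ there is $0<t<\epsilon$ with $\dot S(\Lambda_t\gamma_\ell)\le(S(\Lambda_\epsilon\gamma_\ell)-S(\gamma_\ell))/\epsilon$.
Let $\epsilon\to0$, with $\ell\to\infty$ fast enough that the right-hand side tends to $v$.
The states $\Lambda_t\gamma_\ell$ tend to $\gamma$ with bounded energy, so their values of $S$ and $I$ tend to $y$ and $r$.
\end{proof}

The function $f_+$ is finite on the open triangle $\{y>0,\ r>0,\ y+r<s_*\}$.
In case (B) this follows from Lemma \ref{lemgauss} with $N_1=0$.
In case (F) it follows from convexity, because full-rank states have finite $\dot S$ and their pairs $(S,I)$ approach all three vertices.
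Being convex, $f_+$ is locally Lipschitz on the open triangle.
It also follows that $\tau$ is nonincreasing, and strictly decreasing where it is finite.

\subsection{Converse}\label{secconverse}
Let $R$ be achievable and $0<r<R$.
By the monotonicity of $\tau$, it is enough to prove $\tau(r)\ge T$ for every such $r$.

By the Fannes inequality, the decoded state has coherent information $(1-o(1))\ln K$.
By data processing, for large $n$ the joint state $\rho(t)$ of $A$ and the reference satisfies $I(\rho(t))>nr$ at all times.
Thus $r<s_*$, and
\begin{equation}
y(t):=S(\rho(t))/n\in[0,s_*-r)\;.
\end{equation}
The unitaries do not change $y$.

Suppose $\tau(r)<\infty$.
Then $f_+(\cdot,r)$, being locally Lipschitz, has no zero in $(0,s_*-r)$.
So $\Theta(y)=\int_0^ydy'/f_+(y',r)$ is continuous on $[0,s_*-r]$ and continuously differentiable in its interior.
We claim that across any interval $[t_1,t_2]$ of free evolution
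\begin{equation}\label{clock}
\Theta(y(t_2))-\Theta(y(t_1))\ge t_2-t_1\;.
\end{equation}

Assume first that $\rho(t_1)$ is finite.
The purity is analytic in $t$, so $y$ vanishes either at finitely many times or on the whole interval.
In the second case $(0,r,0)\in\mathcal K$, and convexity gives $f_+(y,r)=O(y)$, contradicting $\tau(r)<\infty$.
Hence, by Lemma \ref{lemder} and the definition of $f$, we have $y>0$ and $\dot y\ge f(y,r)>0$ at all but finitely many times.
This proves \eqref{clock}.

For a general state in case (B), replace $\rho(t_1)$ with its normalized projection on at most $\ell$ photons.
This does not increase the mean photon number.
For large $\ell$ the coherent information still exceeds $nr$ at time $t_2$, and hence on the whole interval.
So \eqref{clock} holds for the truncated state, and it passes to the limit $\ell\to\infty$.

Summing \eqref{clock} over the intervals gives $T\le\tau(r)$.

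\subsection{Achievability}\label{secachieve}
Let $\tau(r)>T$, $0<R<r$ and $K=\lceil e^{nR}\rceil$.
We write $\approx$ when the trace distance tends to zero for $n\to\infty$.

In case (F), let $\mathcal H$ be the Hilbert space of $A$ and let $\mathcal P$ be the identity channel.
In case (B), let $\mathcal H$ be the subspace with at most $nE$ photons, and let $\mathcal P$ remove the coherences between different total photon numbers.
On $\mathcal H$, this channel is a mixture of $\lfloor nE\rfloor+1$ phase rotations.
It is included for use in Section \ref{secpassive}.
In both cases $\Lambda_t$ commutes with $\mathcal P$ and preserves the set of states supported on $\mathcal H$, and $\dim\mathcal H=e^{ns_*+o(n)}$.

We call a sequence of states $\sigma$ \emph{flat with exponent $x$} if $\sigma\approx\tilde\sigma$ for some states $\tilde\sigma$ with rank at most $e^{nx+o(n)}$ and operator norm at most $e^{-nx+o(n)}$.
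This property is preserved by mixtures of polynomially many unitaries, and hence by $\mathcal P$.

\begin{lem}\label{lemchain}
There are an integer $k$ and sequences of states $\sigma_0,\ldots,\sigma_{k-1}$, on $\mathcal H$ and suitable references, with the following properties.
Each $\sigma_j$ is invariant under $\mathcal P$.
With $\epsilon=T/k$, the states $\sigma_j$, $\Lambda_\epsilon\sigma_j$ and $(\Lambda_\epsilon\sigma_j)_A$ are flat with exponents $x_j$, $x_j'$ and $s_j$, and
\begin{equation}\label{chain}
x_j+R<s_*\;,\qquad x_j'+R<s_j\le s_*\;,\qquad x_j'<x_{j+1}\quad(j<k-1)\;.
\end{equation}
\end{lem}
\begin{proof}
By monotone convergence, there are $\delta>0$ and a compact subinterval of $(0,s_*-r)$ on which the integral of $1/(f_+(\cdot,r)+\delta)$ exceeds $T$.
Take a fine partition of this subinterval, and approximate the corresponding points $(y,r,f_+(y,r))\in\mathcal K$ by finite states.
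In case (B), append a small fraction of vacuum modes, so that the energy constraint holds strictly.
Then take tensor powers to reach a common number $m$ of sites.
We obtain states $\xi_1,\ldots,\xi_p$, numbers $y_1<\cdots<y_p$ and numbers $v_i>0$ with
\begin{equation}
S(\xi_i)=my_i\;,\qquad I(\xi_i)>mR\;,\qquad\dot S(\xi_i)<mv_i\;,\qquad\int_{y_1}^{y_p}\frac{dy}{v(y)}>T\;,
\end{equation}
where $v$ is the piecewise linear function with $v(y_i)=v_i$.

For large $k$ we have $S(\Lambda_\epsilon\xi_i)<m(y_i+\epsilon v_i)$ and $I(\Lambda_\epsilon\xi_i)>mR$ for all $i$.
The solution of $\dot y=v(y)$ with $y(0)=y_1$ is still below $y_p$ at time $T$.
So, for large $k$, the Euler iterates
\begin{equation}
x_0=y_1\;,\qquad x_{j+1}=x_j+\epsilon\,v(x_j)
\end{equation}
stay below $y_p$ for $j\le k$.
Fix such a $k$.

Write $x_j=\theta y_i+(1-\theta)y_{i+1}$ with $0\le\theta\le1$.
Take $\lfloor\theta n/m\rfloor$ copies of $\xi_i$ and $\lfloor(1-\theta)n/m\rfloor$ copies of $\xi_{i+1}$, and put the remaining $O(1)$ sites in the state $|0\rangle$.
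Flatness follows from typicality.
The exponents are the corresponding averages of the entropies per site, so they satisfy \eqref{chain}.

In case (B), this state lies in $\mathcal H$ with probability tending to one, by the law of large numbers.
We project it on $\mathcal H$, normalize, and apply $\mathcal P$.
These operations preserve the three flatness properties.
\end{proof}

The next lemma turns each $\sigma_j$ into a code.
The code holds the message together with an uncorrelated garbage system, whose size grows exactly as the entropy of $\sigma_j$ does.

\begin{lem}\label{lemcode}
For each $j$ there are spaces $\mathcal G_j$ and $\mathcal G_j'$, states $\zeta_j$ and $\zeta_j'$ on them, and isometries $V_j:\mathbb C^K\otimes\mathcal G_j\to\mathcal H$ and $V_j':\mathbb C^K\otimes\mathcal G_j'\to\mathcal H$ such that
\begin{equation}\label{garbage}
\|\zeta_j\|_\infty\le e^{-nx_j+o(n)}\;,\qquad\dim\mathcal G_j'\le e^{nx_j'+o(n)}\;,
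\end{equation}
and the states $\omega_j=V_j(\Psi\otimes\zeta_j)V_j^\dag$ and $\omega_j'=V_j'(\Psi\otimes\zeta_j')V_j'^\dag$ satisfy $\mathcal P\omega_j\approx\omega_j$ and $\Lambda_\epsilon\omega_j\approx\omega_j'$.
\end{lem}
\begin{proof}
We drop the index $j$.
Let $\psi_{AMB}$ purify $\sigma$.
Applying a Stinespring isometry of $\Lambda_\epsilon$ gives a pure state $\psi'_{AMF}$, where $F$ consists of $B$ and the new environment.
By Lemma \ref{lemflat}, the states $\psi_B$, $\psi_F'$ and $\psi_A'$ have spectral projectors $P_B$, $P_F$ and $P_A$, of probability tending to one, on which their eigenvalues are $e^{-nx+o(n)}$, $e^{-nx'+o(n)}$ and $e^{-ns+o(n)}$.
Put $|\tilde\psi\rangle=P_AP_F|\psi'\rangle$.
Then $\tilde\psi\approx\psi'$ and $\tilde\psi_A\le P_A\psi_A'P_A$, so
\begin{equation}
\Tr\tilde\psi_{MF}^2=\Tr\tilde\psi_A^2\le e^{-ns+o(n)}\;.
\end{equation}

Let $W:M\to\mathbb C^K$ have independent centered complex Gaussian entries of variance $1/K$, and let $\pi=\mathbb I/K$.
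For Hermitian $X$ on $MF$, Wick's formula gives
\begin{equation}
\mathbb E\,WXW^\dag=\pi\otimes X_F\;,\qquad\mathbb E\left\|WXW^\dag-\pi\otimes X_F\right\|_2^2=\Tr X^2\;.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{chain},
\begin{equation}
\mathbb E\left\|W\tilde\psi_{MF}W^\dag-\pi\otimes\tilde\psi_F\right\|_1\le\sqrt{K\;\Tr P_F\;\Tr\tilde\psi_{MF}^2}\le e^{n(R+x'-s)/2+o(n)}\to0\;.
\end{equation}
Also $\mathbb E\|WXW^\dag\|_1\le\|X\|_1$, so we may replace $\tilde\psi$ with $\psi'$.
We can thus choose $W$, rescaled so that $W|\psi\rangle$ is a unit vector, with
\begin{equation}
W\psi_{MF}'W^\dag\approx\pi\otimes\psi_F'\;,\qquad W\psi_{MB}W^\dag\approx\pi\otimes\psi_B\;.
\end{equation}
The second relation is a partial trace of the first.

Purify the normalization of $P_B\psi_BP_B$ with a space $\mathcal G$ of dimension $\Tr P_B$, and let $\zeta$ be the marginal on $\mathcal G$.
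Define $\mathcal G'$ and $\zeta'$ in the same way from $P_F\psi_F'P_F$.
Then \eqref{garbage} holds.
By \eqref{chain}, both $K\dim\mathcal G$ and $K\dim\mathcal G'$ are at most $\dim\mathcal H$ for large $n$.
Uhlmann's theorem, applied to $W|\psi\rangle$ and $W|\psi'\rangle$, gives isometries $V$ and $V'$ with
\begin{equation}
\omega\approx W\sigma W^\dag\;,\qquad\omega'\approx W(\Lambda_\epsilon\sigma)W^\dag\;.
\end{equation}
The claims follow because $W$ acts only on the reference.
\end{proof}

We now join the codes.
Since $x_j'<x_{j+1}$, \eqref{garbage} gives $\|\zeta_{j+1}\|_\infty\le1/\dim\mathcal G_j'$ for large $n$.
Therefore $\dim\mathcal G_j'\le\dim\mathcal G_{j+1}$, and $\zeta_j'$ majorizes $\zeta_{j+1}$.
So there is a random isometry $u:\mathcal G_j'\to\mathcal G_{j+1}$ with $\mathbb E\,u\zeta_j'u^\dag=\zeta_{j+1}$.
For each value of $u$, choose a unitary $U$ of $\mathcal H$ with
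\begin{equation}
U\,V_j'=V_{j+1}\,(\mathbb I\otimes u)\;,
\end{equation}
and extend it by the identity outside $\mathcal H$.
The resulting mixture of unitaries $\mathcal U_j$ maps $\omega_j'$ to $\omega_{j+1}$.

The encoder is $\rho\mapsto\mathcal P(V_0(\rho\otimes\zeta_0)V_0^\dag)$.
At time $(j+1)\epsilon$, for $0\le j<k-1$, we apply $\mathcal P\circ\mathcal U_j$.
The decoder inverts $V_{k-1}'$ on its range and discards the garbage.
Since $k$ does not depend on $n$, the errors of Lemma \ref{lemcode} add up to $o(1)$.

The fidelity is linear in each intermediate operation, so each mixture can be replaced by one of its unitaries without lowering the fidelity.
For any such choice the state stays supported on $\mathcal H$, and is therefore admissible.
Hence $R$ is achievable, and Theorem \ref{thmmain} is proved.\qed

\section{Proofs of Theorems \ref{thmdeph} and \ref{thmatt}}\label{seceval}
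\begin{proof}[Proof of Theorem \ref{thmdeph}]
Theorem \ref{isodeph}, \eqref{maxcorr} and the continuity of $f_Z$ give $f=f_Z$ on the open triangle.
So $\tau(r)$ is the right-hand side of \eqref{dephformula}.
By \eqref{fZint} below, $f_Z(y,r)\ge4r$, and $f_Z(y,r)/r\to4$ for $r\to0$.
Dominated convergence shows that $\tau$ is continuous, that $r\,\tau(r)\to(\ln2)/4$ for $r\to0$, and that $\tau(r)\to0$ for $r\to\ln2$.
Since $\tau$ is strictly decreasing, the claim follows from Theorem \ref{thmmain}.
\end{proof}

The upper bounds for the attenuator need the energy constraint only at the final time.

\begin{lem}\label{lemupper}
Suppose that $R>0$ is achieved for the attenuator by codes whose mean photon number is finite at all times, and at most $nE$ at time $T$.
Then
\begin{equation}
R+T\left(e^R-2\right)\le g(E)\;,\qquad\left(2-e^{-T}\right)R\le g(E)\;.
\end{equation}
\end{lem}
\begin{proof}
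Take $0<r<R$ and $y(t)$ as in Section \ref{secconverse}.
For finite states, Theorem \ref{isoatt} gives $\dot y\ge e^r-2$ and $\dot y\ge e^{r-y}-1\ge r-y$.
The integrated forms of these inequalities on each interval of free evolution extend to finite-energy states, by the truncation used there.
Since $y(0)\ge0$, we get $y(T)\ge T(e^r-2)$ and $y(T)\ge(1-e^{-T})\,r$.
Now use $y(T)+r\le g(E)$ and let $r\to R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmatt}]
Lemma \ref{lemupper} gives \eqref{att2} and the upper bound in \eqref{att1}.
Letting $T\to\infty$ in the latter gives the upper bound in \eqref{att3}.

\emph{Lower bound in \eqref{att1}.}
Use Lemma \ref{lemgauss} with $N_1=0$, $g(N_2)=y$ and $g(E')=y+r$.
It gives $f(y,r)\le E'g'(N_2)$.
From \eqref{defg} we have $1+\ln N\le g(N)\le1+\ln(N+1/2)$, so $E'\le e^r(N_2+1/2)$.
With $g(N_*)=g(E)-r$, the change of variable $y=g(N_2)$ gives
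\begin{equation}
\tau(r)\ge e^{-r}\int_0^{N_*}\frac{dN_2}{N_2+1/2}=e^{-r}\ln(2N_*+1)\ge e^{-r}\left(g(E)-r-\ln\frac e2\right)\;.
\end{equation}
By Theorem \ref{thmmain}, every $r>0$ with $r+Te^r<g(E)-\ln(e/2)$ is at most $Q$.
This proves \eqref{att1}.

If $0\le Q_1<Q_2$ both satisfy \eqref{att1}, then $Q_2-Q_1\le\ln(e/2)$ or $e^{Q_2}-e^{Q_1}\le2$.
In either case $Q_2-Q_1\le\ln3$.
For $E\to\infty$, \eqref{att1} gives $Te^Q\sim g(E)\sim\ln E$.

\emph{Low energy.}
Fix $0<\hat r<1$ and $0<\delta<\hat y<1-\hat r$.
In Lemma \ref{lemgauss} choose
\begin{equation}
g(N_1)=(\hat y-\delta)\,g(E)\;,\qquad g(N_2)=\delta\,g(E)\;,\qquad g(E')=(\hat y+\hat r)\,g(E)\;.
\end{equation}
For $E\to0$ we have $g(E)\sim E\ln(1/E)$.
Hence $N_1\sim(\hat y-\delta)E$, $N_2\sim\delta E$, $\mu\sim(\hat r+\delta)E$ and $g'(N_i)\sim\ln(1/E)$, so that $v/g(E)\to\hat r-\hat y+2\delta$.
Since $\delta$ is arbitrary,
\begin{equation}\label{lowf}
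\limsup_{E\to0}\frac{f\left(\hat y\,g(E),\,\hat r\,g(E)\right)}{g(E)}\le\hat r-\hat y\;.
\end{equation}
For $\hat r>1/2$, Fatou's lemma gives
\begin{equation}
\liminf_{E\to0}\tau\left(\hat r\,g(E)\right)\ge\int_0^{1-\hat r}\frac{d\hat y}{\hat r-\hat y}=\ln\frac{\hat r}{2\hat r-1}\;,
\end{equation}
which exceeds $T$ whenever $\hat r<1/(2-e^{-T})$.
For $\hat r<1/2$ and small $E$, \eqref{lowf} shows that $f$ is negative at an interior point, so $\tau(\hat r\,g(E))=\infty$.

Together with \eqref{att2}, this proves $Q(T,E)/g(E)\to1/(2-e^{-T})$ for every $T\in(0,\infty]$.
The functions on the left are nonincreasing in $T$ and at most one, and the limit is continuous on $[0,\infty]$ with value one at $T=0$.
The convergence is therefore uniform.
Since $Q$ is nondecreasing in $E$, we also get $Q(\infty,E)>0$ for every $E>0$.

\emph{Lower bound in \eqref{att3}.}
For $N_1=0$, $\mu=4$ and $N_2\to\infty$, the pair $(r,v)$ in \eqref{gausspoint} tends to $(\ln4,4)$.
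For $\mu=0$, $N_2\to0$ and $N_1\to\infty$, it tends to $(0,-1)$.
These are the thermal optimizers of \cite{dtg}, which here act as a refrigerator.
Take a convex combination with weight $\theta<1/5$ on the first family.
For large $E$ it gives a point of $\mathcal K$ above the open triangle, with $v<0$ and $r$ arbitrarily close to $\theta\ln4$.
At such a rate $\tau(r)=\infty$.
\end{proof}

\section{Relation with the repeaterless bound}\label{secpassive}
The unitaries of Definition \ref{defcode} may supply energy to the signal.
We now forbid this, and call a code \emph{passive} if all its intermediate unitaries commute with the total photon number.
This models a lossy line with an arbitrary nonlinearity, which may couple all the modes, and with no pump.
Let $P(\eta,E)$ be the capacity of passive codes for total transmissivity $\eta=e^{-T}$ and at most $E$ mean input photons per mode.

\begin{thm}\label{thmpassive}
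For any $0<\eta<1$ and $E>0$, $P=P(\eta,E)$ satisfies
\begin{equation}
g(\eta E)-\ln\frac e2\le P+Te^P\le g(\eta E)+2T\;,\qquad P\le\frac{g(\eta E)}{2-\eta}\;.
\end{equation}
The ratio of the two sides of the last inequality tends to one for $\eta E\to0$.
In particular,
\begin{align}
P(\eta,E)&\sim\tfrac12\,\eta E\ln(1/\eta)&&(\eta\to0,\ E\text{ fixed})\;,\\
P(\eta,E)&=\ln\ln E-\ln\ln(1/\eta)+o(1)&&(E\to\infty,\ \eta\text{ fixed})\;.
\end{align}
\end{thm}
In both limits $P$ exceeds the bound $-\ln(1-\eta)$ of \cite{plob} by an unbounded factor.
There is no contradiction, since that bound excludes any operation along the line.
The point is that the operations needed to beat it use no measurement, no fresh ancilla and no external energy.

\begin{proof}
A passive code has at most $n\eta E$ mean photons at the output, so the upper bounds follow from Lemma \ref{lemupper}.
We will prove that
\begin{equation}\label{simul}
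P(\eta,E)\ge Q(T,E')\qquad\text{for every }0<E'<\eta E\;.
\end{equation}
The other claims then follow from Theorem \ref{thmatt}, since $g((1-\delta)x)\ge(1-\delta)g(x)$ by concavity.

Take the randomized protocol of Section \ref{secachieve} for the energy $E'$, which acts on the space $\mathcal H$ of $n$ modes with at most $nE'$ photons.
Add one lossy mode to serve as a battery.
For each integer $\ell\ge nE'$, define an isometry on $\mathcal H$ by
\begin{equation}
B_\ell\,|m_1,\ldots,m_n\rangle=\Big|m_1,\ldots,m_n,\;\ell-\sum\nolimits_im_i\Big\rangle\;.
\end{equation}
For a unitary $U$ of $\mathcal H$, let $U^\sharp$ act as $B_\ell UB_\ell^\dag$ on the range of each $B_\ell$, and as the identity on the orthogonal complement of these ranges.
It conserves the total photon number.
We follow the encoder with $B_{\lfloor nE\rfloor}$, and replace each unitary $U$ in $\mathcal U_j$ with $U^\sharp$.
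We keep $\mathcal P$, which is a mixture of passive unitaries, on the first $n$ modes.
The decoder discards the battery.

The state is always a sum of terms $\xi\otimes|b\rangle\langle b|$, where $|b\rangle$ is a Fock state of the battery and $\xi\ge0$ is an operator on $\mathcal H\otimes M$ with a definite photon number $q$.
The attenuator preserves this form.
If $q+b\ge nE'$, then $U^\sharp$ followed by $\mathcal P$ maps such a term to $B_{q+b}\,\mathcal P(U\xi U^\dag)\,B_{q+b}^\dag$.
This operator is again a sum of terms of the stated form, and its marginal without the battery is $\mathcal P(U\xi U^\dag)$.
Terms with $q+b<nE'$ are left unchanged.

Each step thus acts on the first $n$ modes as in the original protocol, up to a trace-norm error of twice the probability that fewer than $nE'$ photons remain.
Passive unitaries do not affect the distribution of the total photon number, which at time $t$ is binomial with parameters $\lfloor nE\rfloor$ and $e^{-t}\ge\eta$.
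Since $E'<\eta E$, that probability tends to zero.
The number of steps is fixed, and the extra mode does not affect the rate.
Removing the randomness as before proves \eqref{simul}.
\end{proof}

\section{The logarithmic Sobolev constant}\label{seclong}
For a unital semigroup in case (F), the tensor-stable modified logarithmic Sobolev constant is
\begin{equation}
\alpha=\inf_n\,\inf_\rho\frac{\dot S(\rho)}{n\ln d-S(\rho)}\ge0\;,
\end{equation}
where $\rho$ ranges over the full-rank states of $n$ sites, with no reference, other than the maximally mixed one.
Such constants were used in \cite{mfw} to bound $Q(T)$ from above.
We show that they give the true exponent.

\begin{thm}\label{thmlong}
In case (F), if $\mathcal L(\mathbb I)\ne0$ then $Q(\infty)>0$.
If $\mathcal L(\mathbb I)=0$, then
\begin{equation}
\lim_{T\to\infty}\frac1T\ln Q(T)=-\alpha\;.
\end{equation}
\end{thm}
\begin{proof}
A slightly depolarized maximally entangled state has full rank.
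It gives a point $k_0=(\ln d-r_0,\,r_0,\,v_0)\in\mathcal K$ with $r_0>0$ and $v_0>0$.

Suppose $X=\mathcal L(\mathbb I)\ne0$.
For small $\epsilon>0$, the state $\mathbb I/d+\epsilon X$ with trivial reference has $I=0$ and $\dot S=-\epsilon\Tr X^2+O(\epsilon^2)<0$.
A convex combination with a small weight on $k_0$ shows that $f<0$ at a point of the open triangle.
Hence $\tau(r)=\infty$ for some $r>0$.

Suppose now $\mathcal L(\mathbb I)=0$, and let $\alpha'>\alpha$.
Then $\mathcal K$ contains $(\ln d,0,0)$, and $(\ln d-\delta,\,0,\,\alpha'\delta)$ for some $\delta>0$.
Combining these two points with $k_0$ gives
\begin{equation}
f(\ln d-r-x,\;r)\le\alpha'x+\frac{v_0}{r_0}\,r\qquad\text{for }0<r\le\frac{r_0}2\;,\quad0\le x\le\frac\delta2\;.
\end{equation}
Thus $\alpha'\tau(r)>\ln\frac{\alpha'\delta r_0}{2v_0r}$, and Theorem \ref{thmmain} gives $Q(T)\ge c\,e^{-\alpha'T}$ with $c>0$ independent of $T$.

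For the upper bound we recall the argument of \cite{mrw,mfw}.
By Gr\"onwall's lemma and continuity, every input reaches the decoder with entropy at least $(1-e^{-\alpha T})\,n\ln d$.
A good code transmits the $K$ vectors of a basis with vanishing average error, so the Holevo bound gives $Q(T)\le e^{-\alpha T}\ln d$.
\end{proof}

\section{Conclusion}\label{secconcl}
Integrating an isoperimetric inequality, the method of \cite{dtg}, gives the exact quantum capacity under unitary control for finite-dimensional Markovian noise and for the energy-constrained attenuator.
We have evaluated this capacity exactly for qubit dephasing.
For the attenuator, with active or passive control, we have evaluated it within $\ln3$ in general and asymptotically at low and high energy.

We have not determined the profile of the attenuator exactly.
The natural question is whether it is the convex envelope of its values on Gaussian states.
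A positive answer would identify the constant in \eqref{att3}, the number of qubits that a lossy mode can hold indefinitely.
Our converses concern vanishing error, and our unitaries are ideal and act on all the sites at once.
Strong converses and the rates achievable with local interactions remain open.

\appendices
\section{Auxiliary Lemmas}\label{aux}
\begin{lem}\label{lemder}
Let $\rho=\sum_jp_j|j\rangle\langle j|$ be a finite state, and let $L_i$ be the jump operators of all the sites.
On any bounded interval, $t\mapsto S(\Lambda_t\rho)$ is continuous, and continuously differentiable outside a finite set.
Moreover,
\begin{equation}\label{der}
\dot S(\rho)=\sum_{i,j,k}|\langle j|L_i|k\rangle|^2\;p_k\ln\frac{p_k}{p_j}\;\in(-\infty,\infty]\;,
\end{equation}
where the terms with $p_k\langle j|L_i|k\rangle=0$ are omitted.
\end{lem}
\begin{proof}
The evolution stays in a finite-dimensional space and is analytic in $t$.
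By Rellich's theorem \cite{kato}, its eigenvalues $p_j(t)$ and eigenvectors can be chosen analytic.
Each eigenvalue vanishes identically or at isolated times, which gives the first claim.

The sum in \eqref{der} does not depend on the choice of the eigenbasis, so we may use the analytic one.
Then
\begin{equation}
p_j'(0)=\sum_{i,k}\left(|\langle j|L_i|k\rangle|^2\,p_k-|\langle k|L_i|j\rangle|^2\,p_j\right)\;.
\end{equation}
If $p_j=0<p_j'(0)$ for some $j$, both sides of \eqref{der} are infinite.
Otherwise the vanishing eigenvalues are $O(t^2)$ and do not contribute to the derivative.
In that case $\dot S(\rho)=-\sum_{p_j>0}p_j'(0)\ln p_j$, which is \eqref{der}.
\end{proof}

\begin{lem}\label{lemconvex}
The function $f_Z$ is jointly convex, nonincreasing in $y$ and nondecreasing in $r$.
\end{lem}
\begin{proof}
We have $w'=-2/\chi(w)$, where
\begin{equation}
\chi(w)=\frac{\artanh\sqrt w}{\sqrt w}=\int_0^1\frac{dt}{1-wt^2}\;.
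\end{equation}
Let $\kappa(y)=w'(y)/w''(y)=\chi^2/(2\chi')>0$.
Put $\sqrt w=\tanh s$ and $m_j=\int_0^s\sinh^{2j}x\,dx$.
The substitution $\sqrt w\,t=\tanh x$ gives $\chi^{(j)}=j!\,w^{-j-1/2}\,m_j$.
By the Cauchy--Schwarz inequality,
\begin{equation}
\kappa'(y)=\frac{\chi\chi''}{\chi'^2}-2=2\left(\frac{m_0m_2}{m_1^2}-1\right)\ge0\;.
\end{equation}
Let $\langle\cdot\rangle_j$ be the average on $[0,s]$ with weight $\sinh^{2j}x$.
Writing $m_j=s\int_0^1\sinh^{2j}(s\theta)\,d\theta$, we find
\begin{equation}
s\,\frac d{ds}\ln\frac{m_0m_2}{m_1^2}=4\left(\langle x\coth x\rangle_2-\langle x\coth x\rangle_1\right)\ge0\;,
\end{equation}
because $x\coth x$ and $\sinh^2x$ are both increasing.
Since $s$ decreases with $y$, $\kappa$ is concave and nondecreasing.

For $y>0$, \eqref{deffZ} can be written as
\begin{equation}\label{fZint}
f_Z(y,r)=4\int_0^r\exp\left(\int_0^x\frac{dx'}{\kappa(y+x')}\right)dx\;,
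\end{equation}
which shows both monotonicity properties.
Rescale the integration variables by $r$ and expand the exponential.
This writes $f_Z$ as a positive combination of the functions $r$ and $r^{l+1}/G^l$ with $l\ge1$, where $G$ is the geometric mean of $\kappa(y+\theta_1r),\ldots,\kappa(y+\theta_lr)$ for fixed $\theta_i\in[0,1]$.
The function $G$ is concave in $(y,r)$, and $r^{l+1}/G^l$ is convex in $(r,G)$ and nonincreasing in $G$.
Hence every term is convex.
The claims extend to $y=0$, since $f_Z(0,r)=\infty$ for $r>0$ and $f_Z(y,0)=0$ for all $y$.
\end{proof}

\begin{lem}\label{lemflat}
If $\sigma$ is flat with exponent $x$, it has a spectral projector of probability tending to one on which its eigenvalues are $e^{-nx+o(n)}$.
The same holds for any sequence of states with the same nonzero spectrum.
\end{lem}
\begin{proof}
Fix $\delta>0$, and let $\tilde\sigma$ be as in the definition of flatness.
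The projector on the eigenvalues of $\sigma$ above $e^{-n(x-\delta)}$ has rank at most $e^{n(x-\delta)}$.
Its probability tends to zero for $\tilde\sigma$, and hence for $\sigma$.

Let $\sigma_<$ be the part of $\sigma$ with eigenvalues below $e^{-n(x+\delta)}$, and let $\Pi$ project on the support of $\tilde\sigma$.
Then
\begin{equation}
\Tr\sigma_<\le e^{-n(x+\delta)}\Tr\Pi+\Tr(\mathbb I-\Pi)\sigma\to0\;.
\end{equation}
The claim follows by letting $\delta\to0$ slowly enough with $n$.
\end{proof}

\end{document}
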